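# Pseudomonotone Nonsmooth Maps and the Generalized Jacobian at Their Zeros

Claude

*Autonomous unpublished manuscript*

Consider a locally Lipschitz map on an open convex subset of $R^n$, $n\ge2$, which satisfies the first order condition of Luc and Schaible wherever it does not vanish. We prove that it is pseudomonotone unless its Clarke Jacobian at some zero meets one of $n+1$ explicit congruence classes of matrices. Examples show that none of these classes can be omitted, although three of them suffice for continuously differentiable maps. In particular, for such maps rank $n$ at the zeros guarantees pseudomonotonicity and rank $n-1$ does not. We also determine which matrices have a whole neighborhood that can be allowed at the zeros.

*Keywords:* Pseudomonotone map, quasimonotone map, generalized Jacobian, congruence of matrices.

*Mathematics Subject Classification:* 47H05, 49J52, 90C26.

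## 1. Introduction

Pseudomonotone maps were introduced by Karamardian [8] in the study of complementarity problems. First order criteria for differentiable maps were given by Karamardian, Schaible and Crouzeix [9] and strengthened by Crouzeix and Ferland [4]. Luc and Schaible [11] carried them over to locally Lipschitz maps by means of Clarke's generalized Jacobian.

These criteria have two parts. The first asks that the Jacobian at $x$ be positive semidefinite on the orthogonal complement of $F(x)$. The second concerns the zeros of $F$ and is not a condition on the Jacobian, since it prescribes signs of $F$ along rays. By Corollary 4.4 of [11], the second part can be dropped if the generalized Jacobian at every zero consists of positive definite matrices.

For continuously differentiable maps John [7] obtained a purely first order criterion when the zeros are regular; see [1], [2] for further work in this direction. We claim no novelty for the differentiable special cases of our results. Other nonsmooth criteria use approximate Jacobians [6] or, for gradient maps, second order subdifferentials [10].

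The present paper asks how far positive definiteness in Corollary 4.4 of [11] can be relaxed. The answer involves the $n\times n$ matrices

$$0,\qquad -e_1e_1^T,\qquad E_j=\begin{pmatrix}0&1\\0&0\end{pmatrix}\oplus I_j\oplus 0_{n-2-j}\quad(0\le j\le n-2). \tag{1.1}$$

We call a matrix *exceptional* if it is congruent to one of these, that is, if it equals $C^TEC$ with $C$ nonsingular and $E$ in (1.1). Congruence is the natural equivalence here, because the change of variables $F\mapsto C^TF(C\,\cdot)$ preserves pseudomonotonicity.

We show that the ray condition needs to be checked only at zeros whose generalized Jacobian contains an exceptional matrix, and that each of the $n+1$ classes is needed. The classes of $E_1,\dots,E_{n-2}$ play no role for continuously differentiable maps or for gradient maps. They account for the fact that rank two at the zeros is sufficient in the smooth case, while rank $n-1$ is insufficient in the Lipschitz case.

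Section 2 studies quasimonotone maps with values in a pointed cone and contains the main argument. Section 3 derives the criterion for pseudomonotonicity. Section 4 gives the examples which show that it is sharp. Section 5 treats maps whose generalized Jacobian at the zeros is close to a single matrix. We close this section with notation and known facts.

In what follows $n\ge2$, the set $S\subseteq R^n$ is nonempty, open and convex, $F:S\to R^n$ is locally Lipschitz, and $Z$ is its set of zeros. The generalized Jacobian $\partial F(x)$ is the convex hull of all limits of Jacobians $DF(x_i)$ with $x_i\to x$. It is compact and upper semicontinuous in $x$, and it obeys a mean value theorem [3]. Matrices need not be symmetric, and (semi)definiteness refers to the form $\langle u,Au\rangle$. The closed unit ball is denoted by $B$.

The map $F$ is *quasimonotone* if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$. It is *pseudomonotone* if the same hypothesis implies $\langle F(y),y-x\rangle>0$; equivalently, if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$.

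The first order condition will be imposed only away from the zeros:

**(H)** If $F(x)\ne0$ and $\langle F(x),u\rangle=0$, then $\langle u,Au\rangle\ge0$ for all $A\in\partial F(x)$.

The ray condition at a zero $x$ reads:

**(R)** For every $u\in R^n$ one has $\langle F(x+tu),u\rangle\ge0$ for all sufficiently small $t>0$.

A set $\mathcal A$ of matrices is called *admissible* if every $F$, on any $S$, which satisfies (H) and $\partial F(x)\subseteq\mathcal A$ for all $x\in Z$ is pseudomonotone. Thus Corollary 4.4 of [11] says that the positive definite matrices form an admissible set.

We use two results of Luc and Schaible.

**(F1)** If (H) holds, then $F$ is pseudomonotone on every open convex subset of $S\setminus Z$ ([11], Proposition 4.3).

**(F2)** If $F$ is quasimonotone and $x\in Z$, then for every $u$ there is $A\in\partial F(x)$ with $\langle u,Au\rangle\ge0$ ([11], Proposition 3.1).

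We also use Rademacher's theorem and the area formula [5], and Straszewicz's theorem that a compact convex set is the closed convex hull of its exposed points ([12], Section 18).

Finally we recall the standard blow-up procedure. Let $K$ be a compact convex set of matrices. The locally Lipschitz maps $G$ on a convex domain with $DG\in K$ almost everywhere have a common Lipschitz constant. They form a closed family under locally uniform convergence, because the means of $DG$ over balls lie in $K$ and converge.

A *tangent map* of $G$ at $x$ is a locally uniform limit of maps $y\mapsto(G(x+r_iy)-G(x))/r_i$ with $r_i\downarrow0$. Tangent maps exist by the Arzelà–Ascoli theorem. By upper semicontinuity, a tangent map of $F$ at $x$ has its Jacobian in $\partial F(x)$ almost everywhere. Quasimonotonicity passes to pointwise limits, and hence to tangent maps at zeros.

## 2. Quasimonotone Maps with Values in a Cone

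In this section $K$ is a fixed nonempty compact convex set of matrices, and $\Omega$ is either $R^n$ or an open half-space with $0$ on its boundary. Let $\mathcal F(\Omega)$ be the family of Lipschitz quasimonotone maps $G:\overline\Omega\to R^n$ with $G(0)=0$ and $DG\in K$ almost everywhere. It is compact for locally uniform convergence. For $G\in\mathcal F(\Omega)$ put

$$\Gamma(G)=\{v\in\overline\Omega:\ \langle G(x),v\rangle\le0\ \text{ for all }x\in\overline\Omega\}.$$

This is a closed convex cone, and $G$ takes its values in the polar cone $\Gamma(G)^\circ$. We call $G$ *one-sided* if $\Gamma(G)$ has interior points. Our aim is to show that a one-sided map can exist only if $K$ contains an exceptional matrix.

**Lemma 2.1.** *If $\mathcal F(\Omega)$ contains a one-sided map, then it contains a one-sided map $G$ such that*

$$\langle G(p+x),x\rangle=0\quad\text{whenever } G(p)=0\text{ and }x\in\Omega\cap\partial\Gamma(G). \tag{2.1}$$

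**Proof.** If $G_i\to G$, a vector which lies in $\Gamma(G_i)$ for infinitely many $i$ lies in $\Gamma(G)$. By Fatou's lemma the volume of $\Gamma(G)\cap B$ is therefore upper semicontinuous on $\mathcal F(\Omega)$. Let $G$ maximize this volume and write $\Gamma=\Gamma(G)$. Then $G$ is one-sided.

Suppose that $G(p)=0$ and $\langle G(p+x),x\rangle<0$ for some $x\in\Omega\setminus\Gamma$. For small $y\in\overline\Omega$ we have $\langle G(p+y+x),-x\rangle>0$, so $\langle G(p+y),x\rangle\le0$ by quasimonotonicity. A tangent map $G'$ of $G$ at $p$, taken on $\overline\Omega$, belongs to $\mathcal F(\Omega)$. The convex cone $\Gamma(G')$ contains both $\Gamma$ and $x$, which contradicts maximality.

Hence $\langle G(p+x),x\rangle\ge0$ on $\Omega\setminus\Gamma$. The opposite inequality holds on $\Gamma$, and (2.1) follows by continuity. □

Since $G$ has values in $\Gamma^\circ$, relation (2.1) says that $G(p+x)$ is an outer normal, possibly zero, to $\Gamma$ at $x$.

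**Lemma 2.2.** *Let $G\in\mathcal F(\Omega)$. If $\Gamma(G)$ contains a half-space $\{v:\langle\nu,v\rangle\le0\}$, $\nu\neq0$, then $-c\,\nu\nu^T\in K$ for some $c\ge0$.*

**Proof.** We have $G=g\nu$ with $g\ge0$ and $g(0)=0$. Almost everywhere $\nabla g$ lies in the compact convex set $\{q:\nu q^T\in K\}$. Suppose that this set misses the ray $\{-c\nu:c\ge0\}$. By separation there is $u$ with $\langle\nu,u\rangle\le0$ and $\langle\nabla g,u\rangle\le-1$ almost everywhere. Then $u\in\overline\Omega$ and $g(u)\le-1$, which is impossible. □

Now let $G$ be one-sided and suppose that $\Gamma=\Gamma(G)$ contains no half-space. Then $L=\operatorname{span}\Gamma^\circ$ has dimension $d\ge2$, and $M=L^\perp$ equals $\Gamma\cap(-\Gamma)$. Choose a unit vector $\xi$ in the relative interior of $\Gamma^\circ$. The set

$$Q=\{x\in\Gamma\cap L:\langle\xi,x\rangle=-1\}$$

is compact and convex of dimension $d-1$, and $\Gamma=R_+Q+M$. For an exposed point $y$ of $Q$ put

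$$\Phi_y=\{sy+m:\ s>0,\ m\in M\}\subseteq\partial\Gamma .$$

If $y\in\Omega$, then $\Phi_y\subseteq\Omega$. The next lemma produces the matrices $E_j$.

**Lemma 2.3.** *In this situation assume that $\langle G(x),x\rangle=0$ on $\Omega\cap\partial\Gamma$. Let $y\in\Omega$ be an exposed point of $Q$. If $G$ does not vanish identically on $\Phi_y$, then $K$ contains a matrix congruent to $E_{d-2}$.*

**Proof.** We first select a suitable boundary point of $\Gamma$. Let $x_0\in\Phi_y$ with $G(x_0)\ne0$. Near $x_0$ the map $G/|G|$ is a Lipschitz field of outer unit normals to $\Gamma$. A convex function whose subdifferential has a continuous selection is differentiable. Hence $\partial\Gamma$ is a hypersurface of class $C^{1,1}$ near $x_0$. By invariance under dilations and under translations in $M$, the same is true along $\Phi_y$. On this part of $\partial\Gamma$ we have $G=\lambda\nu$, where $\nu$ is the outer unit normal and $\lambda=|G|$.

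Choose orthonormal coordinates $(s,\eta,h,m)\in R\times R^{d-2}\times R\times M$ such that $s=1$ on $Q$ and $y$ is the only minimizer of $h$ on $Q$. Near $\Phi_y$ the cone $\Gamma$ is given by

$$h\ge s f(\eta/s),$$

where $f$ is convex, of class $C^{1,1}$, and has a strict minimum at the coordinate $\eta_0$ of $y$. The image under $\nabla f$ of any neighborhood of $\eta_0$ contains a neighborhood of $0$. By the area formula, every neighborhood of $\eta_0$ contains a set of positive measure on which $D^2f$ exists and is nonsingular. (For $d=2$ the variable $\eta$ is absent and this step is void.)

Consequently there is a set $\Sigma\subseteq\Omega\cap\partial\Gamma$ of positive surface measure, close to $x_0$, on which $\lambda>0$ and

$$D\nu(x)\text{ exists on }\nu(x)^\perp,\text{ is symmetric positive semidefinite, and has kernel }Rx+M. \tag{2.2}$$

Indeed, the kernel contains $Rx+M$ and the rank is $d-2$. Property (2.2) is invariant under dilations.

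By the theorems of Rademacher and Fubini there is $x_1\in\Sigma$ such that the restriction of $\lambda$ to $\partial\Gamma$ is differentiable at $sx_1$ for almost all $s\in(0,1)$. Since $\lambda(0)=0<\lambda(x_1)$, the radial derivative is positive at one of these points. Call this point $x$. Write $\nu=\nu(x)$ and $T=\nu^\perp$, and let $\ell:T\to R$ be the differential of $\lambda$ at $x$. Then $\ell(x)>0$. Also $\lambda(x)>0$, because $\lambda\ge0$ and $\ell\ne0$. The derivative of $G$ along $\partial\Gamma$ at $x$ is

$$A_0\tau=\lambda(x)D\nu(x)\tau+\ell(\tau)\nu,\qquad \tau\in T. \tag{2.3}$$

Next we extend $A_0$ to a matrix in $K$. Let $G'$ be a tangent map of $G$ at $x$. It is defined on $R^n$, has values in $L$, and agrees with $A_0$ on $T$. Since $\langle G(\cdot),x\rangle$ attains its maximum at $x$, we have

$$\langle G'(v),x\rangle\le0\quad\text{for all }v\in R^n, \tag{2.4}$$

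with equality on $T$.

Let $A_+$ and $A_-$ be limit points, as $r\to\infty$, of the means of $DG'$ over the two cylinders

$$\{\tau\pm t\nu:\ \tau\in T,\ |\tau|<r,\ 0<t<1\}.$$

Both matrices belong to $K$ and have range in $L$. The difference $G'(\tau+t\nu)-A_0\tau$ is bounded for $|t|\le1$, so the means of its derivatives along $T$ are $O(1/r)$. Thus $A_\pm$ agree with $A_0$ on $T$.

Integration in $t$ shows that $A_+\nu$ is a limit of means of $G'(\tau+\nu)-A_0\tau$, and that $A_-\nu$ is a limit of means of $A_0\tau-G'(\tau-\nu)$. By (2.4),

$$\langle A_+\nu,x\rangle\le0\le\langle A_-\nu,x\rangle .$$

Some convex combination $A\in K$ of $A_+$ and $A_-$ therefore satisfies

$$A|_T=A_0,\qquad A^Tx=0,\qquad A^Tm=0\quad(m\in M). \tag{2.5}$$

It remains to identify the bilinear form $b(u,v)=\langle u,Av\rangle$. Put $N=Rx+M$ and let $T'$ be a complement of $N$ in $T$. By (2.2), (2.3) and (2.5),

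$$b(N,R^n)=0,\qquad b(T,N)=0,$$

and $b$ is symmetric and positive definite on $T'$. Choose a $b$-orthonormal basis $\tau_1,\dots,\tau_{d-2}$ of $T'$, a basis $m_1,\dots,m_{n-d}$ of $M$, and a vector $w\in\nu+T'$ with $b(T',w)=0$. Then $b(w,x)=\ell(x)\ne0$.

By adding multiples of $x$ to $w$, to the $\tau_i$ and to the $m_i$, we can arrange that

$$b(w,w)=b(w,\tau_i)=b(w,m_i)=0.$$

No other value of $b$ on these vectors and $x$ changes, since $b(x,\cdot)=0$ and $b(T,x)=0$. In the basis $w,\ x/\ell(x),\ (\tau_i),\ (m_i)$ the matrix of $b$ is $E_{d-2}$. □

The three lemmas combine as follows.

**Proposition 2.4.** *If $\mathcal F(\Omega)$ contains a one-sided map, then $K$ contains an exceptional matrix.*

**Proof.** Suppose that $K$ contains none. By Lemma 2.2, no cone $\Gamma(G)$ contains a half-space.

Assume first that $\Omega$ is a half-space, and take $G$ from Lemma 2.1. Since $\Gamma(G)$ has interior points, $Q$ is not contained in $\partial\Omega$. By Straszewicz's theorem $Q$ has an exposed point $y\in\Omega$, and Lemma 2.3 gives $G(y)=0$. A tangent map of $G$ at $y$ is defined on all of $R^n$, is quasimonotone, and has values in $\Gamma(G)^\circ$. It is a one-sided element of $\mathcal F(R^n)$.

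We may thus assume that $\Omega=R^n$. Again take $G$ from Lemma 2.1, and let $\Gamma=\Gamma(G)$. For every zero $p$ of $G$, the map $G(p+\cdot)$ belongs to $\mathcal F(R^n)$ and has the same cone $\Gamma$. By (2.1) and Lemma 2.3, $G$ vanishes on $p+\Phi_y$ for every exposed point $y$ of $Q$.

Starting from $p=0$ and iterating, we find that $G$ vanishes on all finite sums of such sets $\Phi_y$. By Straszewicz's theorem the union of these sums is dense in $\Gamma$. Hence $G$ vanishes on an open set, and $0\in K$. This is a contradiction. □

## 3. Pseudomonotone Maps

A map satisfying (H) need not be quasimonotone, and its zero set may be complicated. We therefore look for a zero which can be reached by sliding a ball. This is the reason for allowing half-spaces in Section 2.

**Lemma 3.1.** *Suppose that $F$ satisfies (H) and is not pseudomonotone. Then there are a zero $z$ at which (R) fails and an open half-space $\Omega$ such that, with $K=\partial F(z)$, the family $\mathcal F(\Omega)$ contains a one-sided map. If $F$ is quasimonotone, one can take $\Omega=R^n$ instead.*

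**Proof.** There are $a,a'\in S$ with

$$\langle F(a),a'-a\rangle>0\ge\langle F(a'),a'-a\rangle .$$

By (F1) the segment $[a,a']$ meets $Z$. Let $z_0$ be the zero on it which is nearest to $a$. For small $\delta>0$, let $c$ be the first point of $[a,z_0]$ at distance $\delta$ from $Z$, and choose $z\in Z$ with $|z-c|=\delta$. As $\delta\to0$ we have $z\to z_0$. We can therefore fix $\delta$ so that $\langle F(a),z-a\rangle>0$ and the open $\delta$-neighborhood $U$ of $[a,c]$ lies in $S$.

The set $U$ is convex and misses $Z$, so $F$ is pseudomonotone on $U$. Moreover $z\in\partial U$, and $U$ contains the open ball with center $c$ and radius $\delta$. Put

$$\Omega=\{y:\langle y,c-z\rangle>0\}.$$

Then $U\subseteq z+\Omega$, and for each $y\in\Omega$ we have $z+ry\in U$ for small $r>0$. Hence the restriction to $\overline\Omega$ of a tangent map $G$ of $F$ at $z$ belongs to $\mathcal F(\Omega)$.

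The set

$$O=\{v:\ z+v\in U,\ \langle F(z+v),v\rangle<0\}\subseteq\Omega$$

is open and contains $a-z$. Let $v\in O$. For $x$ close to $z$ we have $x+v\in U$ and $\langle F(x+v),-v\rangle>0$. If also $x\in U$, pseudomonotonicity gives $\langle F(x),v\rangle<0$. It follows that $O\subseteq\Gamma(G)$. Taking $x=z+tv$ shows that (R) fails at $z$.

If $F$ is quasimonotone on $S$, then $G$ is quasimonotone on $R^n$. The same argument now gives $\langle F(x),v\rangle\le0$ for all $x$ close to $z$, so $G$ is a one-sided element of $\mathcal F(R^n)$. □

**Proposition 3.2.** *The map $F$ is pseudomonotone on $S$ if and only if*

(i) *$F$ satisfies (H);*

(ii) *condition (R) holds at every zero $x$ for which $\partial F(x)$ contains an exceptional matrix.*

*In particular, the set of all nonexceptional matrices is admissible.*

**Proof.** Sufficiency follows from Lemma 3.1 and Proposition 2.4.

Conversely, let $F$ be pseudomonotone. Then (R) holds at every zero. To verify (H), let $F(x)\ne0$ and $\langle F(x),u\rangle=0$, and suppose that $x_i\to x$ and $DF(x_i)\to A$. The orthogonal projections $u_i$ of $u$ on $F(x_i)^\perp$ converge to $u$. Pseudomonotonicity gives $\langle F(x_i+tu_i),u_i\rangle\ge0$ for small $t>0$, so $\langle u_i,DF(x_i)u_i\rangle\ge0$. Thus $\langle u,Au\rangle\ge0$, and this inequality extends to convex combinations. □

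The kernels of $E_j$ and $E_j^T$ differ, and this property is preserved by congruence. This gives a condition which is easy to check.

**Corollary 3.3.** *Let $F$ satisfy (H). Suppose that for every $x\in Z$, each $A\in\partial F(x)$ satisfies $\ker A=\ker A^T$ and is not of the form $-vv^T$ with $v\in R^n$. Then $F$ is pseudomonotone. This applies in each of the following cases:*

(i) *at every zero, all matrices in $\partial F(x)$ are nonsingular;*

(ii) *at every zero, all matrices in $\partial F(x)$ are positive semidefinite and nonzero;*

(iii) *$F$ is a gradient map, and at no zero does $\partial F(x)$ contain a matrix $-vv^T$, $v\in R^n$.*

By case (ii), the second hypothesis of Proposition 4.3 in [11] can be replaced by the requirement that $0\notin\partial F(x)$ for $x\in Z$.

## 4. Maps Which Are Not Pseudomonotone

We now show that the list (1.1) cannot be shortened. The examples are Lipschitz perturbations, as small as we please, of monotone linear maps.

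**Proposition 4.1.** *Let $P$ be a symmetric positive semidefinite matrix of rank $k$, where $1\le k\le n-1$. Let $e\in\ker P$ be a unit vector and let $\varepsilon>0$. The Lipschitz map*

$$F(x)=Px+\varepsilon\,\langle x,Px\rangle^{1/2}\,e,\qquad x\in R^n,$$

*satisfies (H) and is quasimonotone, but it is not pseudomonotone. At each of its zeros,*

$$\partial F(x)=\{P+\varepsilon\,eq^T:\ q\in P^{1/2}B\}. \tag{4.1}$$

*Every matrix in (4.1) other than $P$ is congruent to $E_{k-1}$. In particular, all matrices in (4.1) have rank $k$.*

**Proof.** Put $\rho(x)=\langle x,Px\rangle^{1/2}$ and $f(x)=\rho(x)+\varepsilon\langle e,x\rangle$. The function $f$ is convex. We have $Z=\ker P$, and outside $Z$ the map $F$ is smooth and equals $\rho\nabla f$. If $F(x)\neq0$ and $\langle F(x),u\rangle=0$, then

$$\langle u,DF(x)u\rangle=\rho(x)\langle u,D^2f(x)u\rangle\ge0,$$

which is (H).

If $\langle F(x),y-x\rangle>0$, then $f(y)>f(x)$. Hence either $F(y)=0$ or $\langle F(y),y-x\rangle>0$, and $F$ is quasimonotone. On the other hand $F(0)=0$, while $\langle F(x),x\rangle=\rho(x)f(x)$ is negative at $x=v-te$ if $Pv\ne0$ and $t$ is large. Thus $F$ is not pseudomonotone.

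Formula (4.1) follows from $\partial\rho(x)=P^{1/2}B$ for $x\in\ker P$. For $q\ne0$ in this set, choose linear coordinates in which

$$\langle u,Pv\rangle=\sum_{i=1}^ku_iv_i,\qquad \langle q,u\rangle=cu_1\ \ (c\ne0),\qquad \langle e,u\rangle=u_{k+1}.$$

Then

$$\langle u,(P+\varepsilon eq^T)v\rangle=(u_1+\varepsilon c\,u_{k+1})\,v_1+\sum_{i=2}^ku_iv_i .$$

Taking $u_1+\varepsilon cu_{k+1},\,u_1,\,u_2,\dots,u_k$ as the first $k+1$ coordinates, we obtain the form of $E_{k-1}$. □

By Corollary 3.3, the nonzero symmetric positive semidefinite matrices form an admissible set. We can now describe all of its admissible enlargements which do not depend on the choice of coordinates.

**Proposition 4.2.** *Let $\mathcal A$ be a set of matrices which is invariant under congruence and contains all nonzero symmetric positive semidefinite matrices. Then $\mathcal A$ is admissible if and only if it contains no exceptional matrix.*

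**Proof.** Sufficiency is contained in Proposition 3.2. For necessity, the maps $F(x)=x_1^2e_1$ and $F(x)=-x_1e_1$ satisfy (H) and are not pseudomonotone. At their zeros their Jacobians are $0$ and $-e_1e_1^T$ respectively. Finally, if $E_j\in\mathcal A$, then $\mathcal A$ contains the set (4.1) with $k=j+1$, and Proposition 4.1 applies. □

In particular, Proposition 3.2 becomes false if any one of the $n+1$ classes is removed from (1.1). Combining Corollary 3.3 (i) with the case $k=n-1$ of Proposition 4.1 also gives the exact rank threshold.

**Corollary 4.3.** *For $0\le r\le n$, the set of matrices of rank at least $r$ is admissible if and only if $r=n$.*

It does not help to require that the zeros be isolated. On $R\times R^{n-1}$ consider

$$F(t,y)=(\max\{|t|,|y|\},\,y).$$

Its only zero is the origin, and all matrices in $\partial F(0)$ have rank at least $n-1$. Condition (R) fails in the direction $(-1,0)$.

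Condition (H) can be checked on each smooth piece where that piece is active. It is clear for $(t,y)$, and it follows from Proposition 4.1 for $(|y|,y)$. For $(-t,y)$ on $\{|y|\le-t\}$, a vector $(s,w)$ orthogonal to $F(t,y)\ne0$ satisfies $|s|\le|w|$. The quadratic form $|w|^2-s^2$ is therefore nonnegative.

## 5. Nearly Differentiable Maps

In this section we compare the preceding results with the differentiable case, and then determine which matrices have an admissible neighborhood. No invariance under congruence is assumed.

**Lemma 5.1.** *Let $F$ satisfy (H). Suppose that for every $x\in Z$ there is a two-dimensional subspace $\Pi$ on which all $A\in\partial F(x)$ are injective. Then $F$ is quasimonotone.*

**Proof.** Fix $x\in Z$. There is a compact convex neighborhood $K'$ of $\partial F(x)$ whose elements are uniformly injective on $\Pi$. If $y,y'$ are zeros close to $x$, the mean value theorem gives $A(y-y')=0$ for some $A\in K'$. Hence the component of $y-y'$ in $\Pi$ is bounded by a fixed multiple of its component in $\Pi^\perp$. It follows that $Z$ is a countable union of Lipschitz images of subsets of $R^{n-2}$.

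For $a\in S\setminus Z$, the rays from $a$ through $Z$ therefore cover a null set. By (F1), the implication

$$\langle F(a),a'-a\rangle>0\ \Longrightarrow\ \langle F(a'),a'-a\rangle\ge0$$

holds for almost all $a'\in S$. By continuity it holds for all $a'\in S$. □

**Corollary 5.2.** *Let $F$ be continuously differentiable and satisfy (H). If at no zero $DF(x)$ is congruent to $0$, $-e_1e_1^T$ or $E_0$, then $F$ is pseudomonotone. In particular, rank at least two at the zeros is sufficient.*

**Proof.** Suppose that $DF(x)$ has rank at least two at a zero $x$. By Lemma 5.1, $F$ is quasimonotone on a ball around $x$, so $DF(x)$ is positive semidefinite by (F2). Thus the classes of $E_1,\dots,E_{n-2}$ do not occur at the zeros, and Proposition 3.2 applies. □

Proposition 4.1 shows that this criterion can be destroyed by an arbitrarily small Lipschitz perturbation when the Jacobian is singular, symmetric and positive semidefinite. Among matrices of rank at least two, this turns out to be the only such case.

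**Proposition 5.3.** *A matrix $A_0$ has an admissible neighborhood if and only if*

(i) *$A_0$ has rank at least two;*

(ii) *$A_0$ is not at the same time singular, symmetric and positive semidefinite.*

**Proof.** A matrix of rank at most one is a limit of matrices $vq^T$ with $v,q$ linearly independent. The linear map $x\mapsto\langle q,x\rangle v$ satisfies (H), and it is not quasimonotone by (F2). This proves the necessity of (i). The necessity of (ii) then follows from Proposition 4.1 with small $\varepsilon$.

Conversely, assume (i) and (ii). Let $F$ satisfy (H), and suppose that $\|A-A_0\|\le\varepsilon$ in the operator norm for all $A\in\partial F(x)$ and $x\in Z$. Here $\varepsilon>0$ is small and depends only on $A_0$. By (i) and Lemma 5.1, $F$ is quasimonotone.

If $A_0$ is not positive semidefinite, then $Z$ is empty by (F2), and (F1) applies. If $A_0$ is nonsingular, Corollary 3.3 applies. By (ii), it remains to treat a positive semidefinite matrix $A_0$ which is not symmetric.

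Choose orthonormal vectors $u_1,u_2$ with

$$\beta=\langle u_2,A_0u_1\rangle-\langle u_1,A_0u_2\rangle\ne0,$$

and let $\Pi$ be their span. If $v\in\Pi$ and $A_0^Tv=0$, then $A_0v=0$ by semidefiniteness, and $\beta\ne0$ forces $v=0$. We may therefore assume that

$$2\varepsilon<|\beta|,\qquad |A_0^Tv|>\varepsilon|v|\quad\text{for all }v\in\Pi\setminus\{0\}. \tag{5.1}$$

Suppose that $F$ is not pseudomonotone. Lemmas 3.1 and 2.1 give a one-sided map $G$ on $R^n$ which satisfies (2.1) and for which $x\mapsto G(x)-A_0x$ has Lipschitz constant at most $\varepsilon$. Let $\Gamma=\Gamma(G)$. For $v\in\Gamma$ and $x=A_0^Tv$ we have

$$0\ge\langle G(x),v\rangle\ge|x|^2-\varepsilon|x||v| .$$

Hence $|A_0^Tv|\le\varepsilon|v|$, and $\Gamma\cap\Pi=\{0\}$ by (5.1).

For an interior point $x_0$ of $\Gamma$, the section $\Delta=\Gamma\cap(x_0+\Pi)$ is therefore a compact convex set of positive area. By (2.1), $G$ is normal to $\Gamma$ along the boundary curve of $\Delta$, so its circulation along this curve is zero. However, the curl of the planar field $(\langle G,u_1\rangle,\langle G,u_2\rangle)$ differs from $\beta$ by at most $2\varepsilon$ almost everywhere in $\Delta$. By Green's formula and (5.1) the circulation is not zero. This contradiction completes the proof. □

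Two questions are left open. We have not classified the invariant admissible sets which omit some nonzero symmetric positive semidefinite matrix. Nor do we know whether, for $n\ge3$, Lemma 5.1 remains true when the matrices in $\partial F(x)$, $x\in Z$, are only assumed to have rank at least two.
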